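# Stocks That Are Never Bought Can Dictate the Log-Robust Portfolio

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Log-robust model of Kawas and Thiele incorporates correlation by applying the square root of the covariance matrix to a budgeted uncertainty set. We ask how far its optimal long-only portfolio of $n$ stocks depends on *decoys*, that is, additional listed stocks that are dominated in every scenario and hence never bought. The answer involves an inefficiency index $\mathcal I(w)$. For independent stocks with equal nominal returns, this is the variance of the portfolio $w$ divided by the minimum variance.

When nominal returns are equal, or their spread satisfies an explicit Sharpe-ratio bound, $p$ suitably chosen decoys drive the optimum arbitrarily close to any $w$ with $\mathcal I(w)<p+1$, at all budgets $\Gamma\ge p+\sqrt n$. The constant $p+1$ is best possible. Under a similar bound, the threshold is exactly $\Gamma$ when $\Gamma$ is an integer and $\Gamma\le p\le\Gamma^2-n$. In every market, sufficiently many weakly correlated decoys make the optimum run through any prescribed finite sequence of portfolios as the budget grows. Finally, we consider uncertainty sets that depend only on the covariance matrix and lie in a dimension-dependent multiple of its ellipsoid. The only ones immune to decoys select the same portfolios as an ellipsoid of fixed radius.

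**Keywords:** robust optimization, portfolio management, budget of uncertainty, irrelevant alternatives.

## 1 Introduction

In the mean-variance model of Markowitz (1959), a stock that receives no money can be deleted from the data without changing the solution. The same holds under the ellipsoidal uncertainty of Ben-Tal and Nemirovski (1999), when the radius is fixed. The budgeted sets of Bertsimas and Sim (2004) are a popular alternative to ellipsoids because they lead to linear programs. Kawas and Thiele (2011) apply them to continuously compounded rates of return, and handle correlation through the symmetric square root of the covariance matrix. In their experiments, the number of stocks in this *Log-robust* portfolio rises and then falls with the budget. It never exceeds 31 of the 50 stocks listed.

Taking a square root does not commute with deleting a row and a column. The stocks that are not bought therefore influence the allocation among those that are. The purpose of this paper is to determine the extent of that influence. Which portfolios can the model be made to recommend, merely by listing stocks that it will never buy?

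Several ingredients of the question are known. A covariance matrix has many square roots, and Kessy et al. (2018) compare the usual choices. Bertsimas et al. (2004) study uncertainty sets defined by general norms and compare the budget norm with the Euclidean norm. Our necessary condition, Theorem 3.2, rests on their comparison. Chassein and Goerigk (2018) consider inverse problems in which the size of an uncertainty set varies, and Fairbrother et al. (2026) construct budgeted sets from data. In our setting the modeling rule and the data on the original stocks are both fixed.

Invariance under the deletion of unchosen alternatives is a classical axiom (Chernoff 1954). We borrow the idea of a dominated decoy from Huber et al. (1982), and that of control by adding candidates from Bartholdi et al. (1992). We know of no earlier analysis of these effects for budgeted uncertainty.

**Contributions.**

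- We find the sharp level of inefficiency that $p$ decoys can always induce, when the budget is at least $p+\sqrt n$ and the spread of nominal returns is moderate.
- Under a similar assumption on nominal returns, we find the exact threshold in each market when the budget $\Gamma$ is an integer and $\Gamma\le p\le\Gamma^2-n$. For equal nominal returns, we also bound the number of decoys needed beyond that threshold.
- We show that, in every market, many weakly correlated decoys can produce any finite sequence of optimal portfolios. The rise and fall of diversification is thus not a general law.
- We characterize the covariance-based uncertainty sets, in the sense of Section 4.2, that are immune to decoys. No other square root, and no rule for adapting the budget to the number of stocks, removes the effect.

**Outline.** Section 2 sets up the problem. Section 3 treats one target portfolio. Section 4 treats sequences of portfolios and immunity. Section 5 gives examples and Section 6 concludes. The proofs are collected in the appendix.

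## 2 Portfolio Management with Decoys

### 2.1 Generalities

We use the following notation.

- $n\ge2$: the number of original stocks,
- $p$: the number of added stocks, and $N=n+p$,
- $m_i$: the nominal log-return of stock $i$ over the horizon $T$,
- $Q$: the covariance matrix of the continuously compounded rates of return, multiplied by $c^2T$, where $c$ is the half-width of the range forecasts,
- $\Delta_n$: the set of portfolios $x\ge0$ with $\mathbf 1^\top x=1$,
- $\sigma(x)=\sqrt{x^\top Qx}$,
- $|\cdot|$: the Euclidean norm.

A *market* is a pair $(m,Q)$ with $Q$ positive definite. For $\Gamma\ge0$, in any dimension, let
$$Y_\Gamma=\{y:\|y\|_\infty\le1,\ \|y\|_1\le\Gamma\},\qquad \|u\|_{(\Gamma)}=\max_{y\in Y_\Gamma}u^\top y .$$
For integer $\Gamma$, $\|u\|_{(\Gamma)}$ is the sum of the $\Gamma$ largest $|u_j|$. With initial wealth one, the Log-robust problem is
$$\max_{x\in\Delta_n}\ \min_{r\in U}\ \sum_{i}x_i\exp(m_i-r_i),\tag{1}$$
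with $U=Q^{1/2}Y_\Gamma$. Here $Q^{1/2}$ is the symmetric positive definite square root.

The scenarios in which every stock held by $x$ has the highest return form the set
$$R(x)=\{m+\lambda\mathbf 1+\nu:\ \lambda\in\mathbb R,\ \nu\ge0,\ \nu^\top x=0\}.$$
The next lemma is essentially Theorem 3.5 of Kawas and Thiele (2011), stated for a general set.

**Lemma 2.1 (Optimality conditions)** *Let $U$ be nonempty, compact and convex. For $x\in\Delta_n$, the following are equivalent:*

*(a) $x$ solves Problem (1);*

*(b) $x$ maximizes $m^\top x-\max_{r\in U}r^\top x$ over $\Delta_n$;*

*(c) some maximizer of $r^\top x$ over $U$ belongs to $R(x)$.*

### 2.2 Problem Setup

An *extension with $p$ decoys* is a market $(\tilde m,\tilde Q)$ of $N$ stocks with two properties:

1. Its first $n$ stocks have the data $(m,Q)$.
2. Each added stock has a lower return than each original stock, in every scenario of $\tilde Q^{1/2}[-1,1]^N$.

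The second property can always be arranged by lowering the nominal returns of the added stocks. By Lemma 2.1(c), no decoy is bought at any budget, so we regard optimal portfolios as points of $\Delta_n$.

We say that $p$ decoys **force** $w\in\Delta_n$ at budget $\Gamma$ if, for every $\eta>0$, there is an extension with $p$ decoys in which all optimal portfolios are within $\eta$ of $w$. The set of such $w$ is closed.

Our results are stated in terms of the **inefficiency index**
$$\mathcal I(w)=\min\{r^\top Q^{-1}r:\ r\in R(w),\ r^\top w\ge\sigma(w)\},\tag{2}$$
which is the value of a convex quadratic program. By the Cauchy–Schwarz inequality, $\mathcal I(w)\ge1$. If the $m_i$ are equal, and either $Q$ is diagonal or $w$ holds every stock, the minimizer is $\sigma(w)\mathbf 1$. In that case
$$\mathcal I(w)=\sigma(w)^2\,\mathbf 1^\top Q^{-1}\mathbf 1=\frac{\sigma(w)^2}{\min\{\sigma(x)^2:\mathbf 1^\top x=1\}}.\tag{3}$$

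We measure the spread of nominal returns by
$$s^2=\min_{\lambda}\ (m+\lambda\mathbf 1)^\top Q^{-1}(m+\lambda\mathbf 1).$$
Thus $cs$ is the best Sharpe ratio, over the horizon, of a zero-cost combination of log-returns. Equal nominal returns correspond to $s=0$.

### 2.3 Problem Reformulation

Decoys act by replacing $Q^{1/2}$ with a rectangular square root of $Q$. For an $n\times N$ matrix $A$, consider
$$\max_{x\in\Delta_n}\ m^\top x-\|A^\top x\|_{(\Gamma)}.\tag{4}$$

**Lemma 2.2 (Decoys and square roots)**

*(i) In an extension, let $A$ consist of the first $n$ rows of $\tilde Q^{1/2}$. Then $AA^\top=Q$, and the optimal portfolios are the solutions of Problem (4).*

*(ii) Let $B$ be an $n\times p$ matrix with $BB^\top\preceq Q$, and let $S=(Q-BB^\top)^{1/2}$. If $w$ is the unique solution of Problem (4) for $A=[S\ \ B]$, then $p$ decoys, or any larger number, force $w$ at budget $\Gamma$.*

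## 3 Forcing a Portfolio

### 3.1 Few Decoys

**Theorem 3.1 (Sufficient conditions)** *Let $k\ge2$ be an integer. Assume that $\mathcal I(w)<k$ and $\min\{\mathcal I(w),s^2\}\le k-1$. Then:*

*(i) $k$ decoys, or more, force $w$ at every budget $\Gamma\ge k$.*

*(ii) $k-1$ decoys force $w$ at every budget $\Gamma\ge k-1+\sqrt n$.*

**Theorem 3.2 (Necessary conditions)** *Assume that $p$ decoys force $w$ at a budget $\Gamma\ge1$.*

*(i) If $\Gamma\ge\sqrt N$, then $\mathcal I(w)\le\Gamma$.*

*(ii) If nominal returns are equal, then $\mathcal I(w)\le\max\{\Gamma,N/\Gamma\}$.*

The usual rule of thumb takes $\Gamma$ of the order of $\sqrt N$. From $\sqrt N$ upward, Theorems 3.1(i) and 3.2(i) match.

**Corollary 3.3 (Exact threshold)** *Let $\Gamma$ be an integer with $\Gamma\le p\le\Gamma^2-n$ and $s^2\le\Gamma-1$. At budget $\Gamma$, $p$ decoys force every portfolio with $\mathcal I(w)<\Gamma$, and none with $\mathcal I(w)>\Gamma$.*

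When the budget is large, the limiting factor is the number of decoys. Theorem 3.1(ii) says that $p$ decoys reach every index below $p+1$ if $s^2\le p$. This constant cannot be improved, however large $n$ and $\Gamma$ are.

**Theorem 3.4 (Sharpness)** *Let $n\ge2$, $p\ge1$ and $\varepsilon>0$. There are a market of $n$ independent stocks with equal nominal returns and a portfolio $w$ with $\mathcal I(w)<p+1+\varepsilon$, such that $p$ decoys do not force $w$ at any budget $\Gamma\ge p+2$.*

Particular markets can be much more vulnerable.

**Theorem 3.5 (Identical stocks)** *Assume that $Q$ is a multiple of the identity and that nominal returns are equal. One decoy forces $w$ whenever*
$$\Gamma>1+\sum_{i=1}^n\Big|\,|w|-\frac{w_i}{|w|}\Big|.$$
*In particular, at the full budget $\Gamma=n+1$, every portfolio can be forced with one decoy.*

**Remarks.**

- The decoys constructed for Theorems 3.1 and 3.5 do not depend on $\Gamma$. The manager cannot escape them by raising the budget.
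- Without any assumption on $s$, Theorems 3.1(i) and 3.2(i) still locate the threshold of Corollary 3.3 between $\Gamma-1$ and $\Gamma$.
- The volatility of these decoys grows as the tolerance $\eta$ tends to zero. Section 4.1 uses many decoys of ordinary volatility instead, and attains its targets exactly.

### 3.2 Beyond the Threshold

With equal nominal returns, every portfolio can be forced at every positive integer budget. Beyond the threshold, however, the total number of listed stocks must be at least $\Gamma\,\mathcal I(w)$.

**Theorem 3.6 (Number of decoys)** *Assume equal nominal returns, and let $\Gamma\ge1$ be an integer. Let $p^*$ be the least number of decoys that force $w$ at budget $\Gamma$.*

*(i) If $\mathcal I(w)<\Gamma$, then $p^*\le\lfloor\mathcal I(w)\rfloor+1$.*

*(ii) If $\mathcal I(w)>\Gamma$, then $p^*\ge\Gamma\,\mathcal I(w)-n$.*

*(iii) In all cases, $p^*\le\max\{n,\lfloor\Gamma\,\mathcal I(w)\rfloor\}+1$.*

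## 4 Diversification and Immunity

### 4.1 Prescribing the Allocation Across Budgets

We now make no assumption on the market or on the target portfolios.

**Theorem 4.1 (Arbitrary sequences of portfolios)** *Let $(m,Q)$ be a market, $w^1,\dots,w^K\in\Delta_n$, $v>0$ and $0<\eta<1/2$. For some $p$, there is an extension with $p$ decoys such that:*

*(i) for each $k$, $w^k$ is the unique optimal portfolio at every budget $\Gamma$ with $k-1+\eta\le K\Gamma/p\le k-\eta$;*

*(ii) $\tilde Q$ is within $\eta$ of $\operatorname{diag}(Q,v^2\,\mathrm{Id})$ in operator norm;*

*(iii) if $Q^{1/2}$ has positive entries, then $\tilde Q^{1/2}$ has nonnegative entries.*

**Diversification.** Kawas and Thiele (2011, Sections 3.2 and 3.3) explain the observed rise and fall in the number of stocks held by two competing trends. Theorem 4.1 shows that this number can follow any finite sequence in $\{1,\dots,n\}$. By (i), the corresponding intervals of budgets fill almost all of $[0,p]$. By (iii), this happens even in their special case of a nonnegative square root.

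### 4.2 Uncertainty Sets Immune to Decoys

One might hope to remove the effect with a Cholesky factor, principal components, or a different polytope. To cover all these options, define a *covariance rule* as a map that assigns to every positive definite matrix $Q$, of every order $N\ge2$, a nonempty compact convex set
$$U(Q)\subseteq\{Q^{1/2}y:\ |y|\le C_N\}.\tag{5}$$
The constants $C_N$ are arbitrary. Condition (5) says that scenarios respect the correlations: a position with almost no variance is almost unaffected by them. We assume neither continuity in $Q$ nor symmetry among stocks.

A rule is *immune* if the following holds in every market of at least three stocks. Deleting a stock whose return is below all others throughout $U(Q)$, and applying the rule to the remaining stocks, leaves the set of solutions of Problem (1) unchanged.

**Theorem 4.2 (Characterization of immunity)** *A covariance rule is immune if and only if there is a constant $\kappa\ge0$ such that, in every market, its optimal portfolios are the maximizers of $m^\top x-\kappa\,\sigma(x)$.*

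These are the portfolios selected by the ellipsoid of radius $\kappa$. The radius cannot depend on the number of stocks.

**Corollary 4.3** *No rule $U(Q)=A(Q)Y_{\Gamma_N}$, with $A(Q)$ a square matrix, $A(Q)A(Q)^\top=Q$ and $\Gamma_N>0$, is immune.*

## 5 Examples

**Three stocks.** Take two independent stocks with equal nominal returns and $Q^{1/2}=\operatorname{diag}(13,14)$, in percent. At $\Gamma=3$ the penalty in Problem (4) is $13x_1+14x_2$, so the manager holds only stock 1. Now list a decoy that has the volatility of stock 1 and correlation $120/169\approx0.71$ with it, and is uncorrelated with stock 2. Then
$$\tilde Q^{1/2}=\begin{pmatrix}12&0&5\\0&14&0\\5&0&12\end{pmatrix}.$$
The penalty becomes $17x_1+14x_2$, and the manager holds only stock 2.

**Fifty stocks.** Take 50 independent identical stocks and $\Gamma=7\approx\sqrt{50}$. The optimal weights are equal. If $w$ is uniform on 25 of the stocks, the condition of Theorem 3.5 reads $\Gamma>6$. One decoy can therefore move almost all the wealth into any prescribed half of the market.

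**A single-index market.** The effect does not require a designed covariance matrix. Let $\tilde Q=v^2\,\mathrm{Id}+\beta\beta^\top$, where $\beta>0$ and every decoy has $\beta_j=1$. Then $\tilde Q^{1/2}=v\,\mathrm{Id}+\zeta\beta\beta^\top$, with $\zeta\sqrt p\to1$ as $p\to\infty$. For fixed $\Gamma$, the penalty tends to $v\|x\|_{(\Gamma)}$, so market risk is ignored. For $\Gamma=\sqrt N$, it tends to the linear function $v+\beta^\top x$. The portfolio then concentrates on the original stock maximizing $m_i-\beta_i$, if that stock is unique.

## 6 Conclusions

In the correlated Log-robust model, the list of stocks is a modeling choice that can matter as much as the budget. When the spread of nominal returns is moderate and the budget is large enough, each decoy adds one unit to the level of inefficiency that can always be induced. Many decoys can prescribe the allocation over most of the range of budgets. Among covariance rules, immunity requires selecting the portfolios of an ellipsoid. We have not settled the boundary case $\mathcal I(w)=\Gamma$ of Corollary 3.3, or the exact value of $p^*$ in a given market.

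## A Proofs

### A.1 Proof of Lemma 2.1

The functions $\sum_ix_ie^{m_i-r_i}$ and $(m-r)^\top x$ are continuous, linear in $x$ and convex in $r$. Both have saddle points on $\Delta_n\times U$ (Rockafellar 1970, Corollary 37.6.2). In each problem, a portfolio is therefore optimal exactly when it is part of a saddle point.

For both functions, $x$ is a best response to $r$ exactly when $r\in R(x)$. At such a pair, the gradient of the first function in $r$ is a negative multiple of $x$. By convexity, for both functions $r$ is then a best response to $x$ exactly when it maximizes $r^\top x$ over $U$. □

### A.2 Proof of Lemma 2.2

(i) The leading block of $\tilde Q$ is $AA^\top$. Optimal portfolios vanish on the decoys, and $\tilde Q^{1/2}(x,0)=A^\top x$. Apply Lemma 2.1(b).

(ii) For $0<\varepsilon<1$, let $B_\varepsilon=(1-\varepsilon)B$ and $S_\varepsilon=(Q-B_\varepsilon B_\varepsilon^\top)^{1/2}\succ0$. For large $v$, the matrix
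$$\begin{pmatrix}S_\varepsilon&B_\varepsilon\\B_\varepsilon^\top&v\,\mathrm{Id}\end{pmatrix}\tag{6}$$
is positive definite. Its square has leading block $Q$, so it is the covariance matrix of an extension whose symmetric root is (6).

As $\varepsilon\to0$, the objective of Problem (4) for $[S_\varepsilon\ \ B_\varepsilon]$ converges uniformly on $\Delta_n$ to that for $A$. By compactness, all maximizers converge to $w$. To use more decoys, append zero columns to $B$. □

### A.3 Two Auxiliary Lemmas

Fix $w\in\Delta_n$ and write $\sigma=\sigma(w)$.

**Lemma A.1** *Let $r\in\mathbb R^n$ and $u,y\in\mathbb R^p$ satisfy $|u|=\sigma$ and $u^\top y=r^\top w=h\sigma$. Put*
$$r'=r-\frac h\sigma Qw,\qquad y'=y-\frac h\sigma u,\qquad \rho^2=r^\top Q^{-1}r-h^2 .$$
*Then $|y'|^2=|y|^2-h^2$. For $D\ge|y'|^2$ with $D>\rho^2$, let*
$$B=\frac{Qw\,u^\top}{\sigma^2}+\frac{r'y'^\top}{D}.$$
*Then $Q-BB^\top$ is positive semidefinite with kernel $\mathbb Rw$, and*
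$$B^\top w=u,\qquad By=r-\Big(1-\frac{|y'|^2}{D}\Big)r'.$$

*Proof.* Direct calculation gives $r'^\top w=0$, $y'^\top u=0$, $r'^\top Q^{-1}r'=\rho^2$ and $y'^\top y=|y'|^2=|y|^2-h^2$. The formulas for $B^\top w$ and $By$ follow, as does
$$BB^\top=\frac{Qww^\top Q}{\sigma^2}+\frac{|y'|^2}{D^2}\,r'r'^\top.\tag{7}$$
The vectors $Q^{1/2}w$ and $Q^{-1/2}r'$ are orthogonal. Hence $Q^{-1/2}BB^\top Q^{-1/2}$ has eigenvalue $1$ on $Q^{1/2}w$, and its other eigenvalues are at most $\rho^2|y'|^2/D^2<1$. □

**Lemma A.2** *Let $A=[S\ \ B]$, where $S$ is symmetric with kernel $\mathbb Rw$. Assume that $r=Sz+By$ belongs to $R(w)$ and that $\|A^\top w\|_{(\Gamma)}=r^\top w$. If $\|z\|_\infty<1$, $\|y\|_\infty\le1$ and $\|z\|_1+\|y\|_1<\Gamma$, then $w$ is the unique solution of Problem (4).*

*Proof.* Let $x\in\Delta_n$ with $x\ne w$, so that $Sx\neq0$. For small $\varepsilon>0$, the vector $(z+\varepsilon Sx,\,y)$ belongs to $Y_\Gamma$. Thus $\|A^\top x\|_{(\Gamma)}\ge r^\top x+\varepsilon|Sx|^2>r^\top x$. Since $r\in R(w)$,
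$$m^\top x-\|A^\top x\|_{(\Gamma)}<(m-r)^\top x\le(m-r)^\top w=m^\top w-\|A^\top w\|_{(\Gamma)}.\tag{8}$$
□

### A.4 Proof of Theorem 3.1

Let $r$ attain the minimum in (2), and let $h=r^\top w/\sigma\ge1$. By Cauchy–Schwarz, $h^2\le\mathcal I(w)$. If $h>1$, the constraint $r^\top w\ge\sigma$ is inactive, so $r$ minimizes the convex objective over all of $R(w)$. That set contains every $m+\lambda\mathbf 1$, so then $\mathcal I(w)\le s^2$. In either case the hypotheses give $1\le h\le\sqrt{k-1}$.

On the nonnegative unit vectors of $\mathbb R^{k-1}$, the sum of the coordinates takes every value in $[1,\sqrt{k-1}]$. Choose $u^0\in\mathbb R^{k-1}_+$ with $|u^0|=\sigma$ and $\mathbf 1^\top u^0=h\sigma$.

(i) Choose $\tau\in(0,1)$ with $k-1+\tau^2>\mathcal I(w)$. Apply Lemma A.1 with $u=(u^0,0)$, $y=(\mathbf 1,\tau)$ and $D=|y'|^2>\rho^2$. Then $By=r$. With $S=(Q-BB^\top)^{1/2}$ we have $A^\top w=(0,u)$, so $\|A^\top w\|_{(\Gamma)}=h\sigma=r^\top w$. Since $\|y\|_1<k\le\Gamma$, Lemma A.2 applies with $z=0$. Lemma 2.2(ii) gives the claim.

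(ii) Apply Lemma A.1 with $u=u^0$, $y=\mathbf 1\in\mathbb R^{k-1}$ and $D=|y'|^2+1=k-h^2>\rho^2$. Now $By=r-r'/D$. By (7),
$$S^2Q^{-1}r'=\gamma r',\qquad\text{where }\ \gamma=1-\frac{\rho^2(D-1)}{D^2}\ge\frac1D .$$
Put $z=SQ^{-1}r'/(\gamma D)$. Then $Sz+By=r$ and
$$|z|^2=\frac{\rho^2}{\gamma D^2}\le\frac{\rho^2}{D}<1 .$$
Hence $\|z\|_\infty<1$ and $\|z\|_1+\|y\|_1<\sqrt n+k-1\le\Gamma$. As before, $\|A^\top w\|_{(\Gamma)}=r^\top w$. Apply Lemmas A.2 and 2.2(ii). □

### A.5 Proof of Theorem 3.2

Let $x$ be optimal in an extension, with $A$ as in Lemma 2.2(i). By Lemma 2.1(c), there is $y\in Y_\Gamma$ such that $r=Ay\in R(x)$ and $r^\top x=\|A^\top x\|_{(\Gamma)}$. Since $A^\top Q^{-1}A$ is an orthogonal projection,
$$r^\top Q^{-1}r\le|y|^2\le\|y\|_\infty\|y\|_1\le\Gamma .$$
The set $Y_\Gamma$ contains the Euclidean ball of radius $h_0=\min\{1,\Gamma/\sqrt N\}$. Therefore $r^\top x\ge h_0|A^\top x|=h_0\sigma(x)$.

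Take a sequence of such portfolios converging to $w$. Their supports eventually contain that of $w$, so the corresponding vectors $r$ lie in the closed set $R(w)$. They are bounded, and a limit point satisfies
$$r\in R(w),\qquad r^\top Q^{-1}r\le\Gamma,\qquad r^\top w\ge h_0\,\sigma(w).$$
In case (i), $h_0=1$ and the claim follows. In case (ii), $R(w)$ is a cone, so $r/h_0$ is feasible in (2). This gives $\mathcal I(w)\le\Gamma/h_0^2=\max\{\Gamma,N/\Gamma\}$. □

### A.6 Proof of Theorem 3.4

Fix $\Lambda$ with $p+1<\Lambda<p+1+\varepsilon$. For large $M$, let $m=0$, $Q=\operatorname{diag}(1,\dots,1,M^2)$, and
$$w_n=\frac1M\sqrt{\frac{\Lambda-1}{n-1}},\qquad w_i=\frac{1-w_n}{n-1}\quad(i<n).$$
By (3), $\mathcal I(w)\to\Lambda$ as $M\to\infty$. Suppose that, along a sequence $M\to\infty$, $p$ decoys force $w$ at some budget $\Gamma_M\ge p+2$. We may assume $\Gamma_M\le N$, since larger budgets give the same set.

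*Passing to the limit.* Choose extensions with optimal portfolios $x$ within $M^{-2}$ of $w$. For large $M$ they hold all $n$ stocks. By Lemma 2.1(c), some maximizer $y$ of $y^\top A^\top x$ over $Y_{\Gamma_M}$ satisfies $Ay=\lambda\mathbf 1$.

Let $a_1,\dots,a_n$ be the rows of $A$. The vectors $a_1,\dots,a_{n-1},a_n/M$ are orthonormal, and $|\lambda|=|a_1^\top y|\le\sqrt N$. Because the root is symmetric, $|A_{nj}|=|A_{jn}|\le1$ for $j<n$.

Along a subsequence, $\Gamma_M$, $y$, $a_n/M$ and $(a_1+\dots+a_{n-1})/\sqrt{n-1}$ converge. Call the limits $\Gamma$, $y$, $a$ and $b$. Then $a$ and $b$ are orthonormal, $a^\top y=0$, and $a$ is supported on $J=\{n,\dots,n+p\}$. Moreover $\sqrt{n-1}\,A^\top x$ converges to
$$u=b+\sqrt{\Lambda-1}\,a,$$
and $y$ maximizes $u^\top y$ over $Y_\Gamma$. With $\alpha=|b_J|^2\in[0,1]$ and $P=u_J^\top y_J=b_J^\top y_J$, we obtain
$$|u_J|^2=\Lambda-1+\alpha,\qquad|u_{J^c}|^2=1-\alpha,\qquad P^2\le\alpha(p+1).\tag{9}$$

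*A lower bound on $P$.* Let $\theta\ge0$ be the multiplier of the budget constraint. Optimality of $y$ gives:

- $u_jy_j\ge0$ for all $j$;
- $|y_j|=1$ if $|u_j|>\theta$, and $y_j=0$ if $|u_j|<\theta$;
- $\theta(\Gamma-\|y\|_1)=0$.

Since $\Gamma\ge|J|+1$,
$$1-\alpha\ \ge\ \theta^2\|y_{J^c}\|_1=\theta^2(\Gamma-\|y_J\|_1)\ \ge\ \theta^2+\sum_{j\in J}(1-|y_j|)u_j^2 .$$
Let $V=\max_{j\in J}|u_j|$. The last display and (9) give
$$VP\ \ge\ \sum_{j\in J}|y_j|u_j^2\ \ge\ \Lambda-2+2\alpha+\theta^2 .$$

We claim that $P\ge V$. If $V>\theta$, a coordinate attaining $V$ has $|y_j|=1$, and the claim follows. If $V\le\theta$, then $VP>\theta^2\ge V^2$ because $\Lambda>2$, and it follows again.

Hence $\Lambda-2+2\alpha\le P^2\le\alpha(p+1)$. This gives $\Lambda\le2+\alpha(p-1)\le p+1$, a contradiction. □

### A.7 Proof of Theorem 3.5

By scaling, assume $Q=\mathrm{Id}$. Suppose first that $w$ is not a vertex of $\Delta_n$, so that $|w|<1$. Take the single column $B=w/|w|$. Then $S$ is the orthogonal projection onto $w^\perp$.

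Put $y=1$ and $z=|w|\mathbf 1-w/|w|$. We have $z\perp w$, so $r=Sz+By=|w|\mathbf 1\in R(w)$. Also $\|z\|_\infty<1$, and $A^\top w=(0,|w|)$ has budget norm $|w|=r^\top w$. The hypothesis is $\|z\|_1+1<\Gamma$, so Lemmas A.2 and 2.2(ii) apply.

Vertices follow because the hypothesis is an open condition and the set of forced portfolios is closed. Finally, $\|z\|_1<n$ for every $w$, with $\|z\|_1=n-1$ at a vertex. □

### A.8 Proof of Theorem 3.6

Part (i) is Theorem 3.1(i) with $k=\lfloor\mathcal I(w)\rfloor+1$. Part (ii) follows from Theorem 3.2(ii).

For (iii), let $p\ge n+1$ and $p>\Gamma\mathcal I(w)$. Since $R(w)$ is a cone, the minimizer $r^0$ in (2) satisfies $w^\top r^0=\sigma$. Put $r=\Gamma r^0/\sqrt p\in R(w)$ and $u=\sigma\mathbf 1/\sqrt p$. Then $r^\top Q^{-1}r=\Gamma^2\mathcal I(w)/p<\Gamma<p$.

Choose $y\in(0,1)^p$ with $\mathbf 1^\top y=\Gamma$, so close to a 0–1 vector that $|y|^2>r^\top Q^{-1}r$. We have $u^\top y=r^\top w$. Lemma A.1 with $D=|y'|^2$ gives a matrix $B$ with $By=r$ and $B^\top w=u$. Its rows lie in the span of $\mathbf 1$ and $y$.

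Since $p-2\ge n-1$, there is an $n\times p$ matrix $E$ with column space $w^\perp$ and $E\mathbf 1=Ey=0$. Let $\hat B=B+\delta E$. Then $Q-\hat B\hat B^\top=Q-BB^\top-\delta^2EE^\top$. This matrix annihilates $w$, and it is positive semidefinite for small $\delta>0$. The corresponding $A$ satisfies $A^\top w=(0,u)$, so $\|A^\top w\|_{(\Gamma)}=r^\top w$.

If $x\in\Delta_n$ and $x\ne w$, then $E^\top x$ is nonzero and orthogonal to $\mathbf 1$ and $y$. For small $\varepsilon>0$ we have $y+\varepsilon E^\top x\in Y_\Gamma$, so
$$\|A^\top x\|_{(\Gamma)}\ge(y+\varepsilon E^\top x)^\top\hat B^\top x=r^\top x+\varepsilon\delta|E^\top x|^2>r^\top x .$$
Thus (8) holds, and Lemma 2.2(ii) applies. □

### A.9 Proof of Theorem 4.1

Let $L$ be a large integer, $\delta=L^{-3/4}$ and $H_k=3(K+1-k)$. For each $k\le K$ and $i\le n$, give $B$ exactly $L$ copies of the positive column
$$\delta\big(e_i+(H_k-w^k_i)\mathbf 1\big).$$
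Thus $p=nKL$, and $B$ has operator norm $O(L^{-1/4})$. Hence $S=(Q-BB^\top)^{1/2}$ exists for large $L$ and tends to $Q^{1/2}$. Let $\tilde Q^{1/2}$ be the matrix (6) built from $S$, $B$ and $v$. For large $L$ it is positive definite, and (ii) and (iii) hold.

For $x\in\Delta_n$, block $k$ of $B^\top x$ consists of the numbers $\delta(H_k+x_i-w_i^k)$, each repeated $L$ times. They are positive and exceed all entries of later blocks. Their sum, $\delta nLH_k$, does not depend on $x$.

Fix $k$ and let $g(x)=\max_i(x_i-w_i^k)\ge\|x-w^k\|_1/(2n)$. Let $G_j(x)$ be the sum of the $j$ largest of the $nL$ repeated differences $x_i-w^k_i$, interpolated linearly in $j$. It is concave in $j$, vanishes at $j=0$ and $j=nL$, and equals $Lg(x)$ at $j=L$. Consequently
$$G_j(x)\ge\tfrac12\eta L\,g(x)\qquad\text{for }\ \tfrac12\eta nL\le j\le(1-\eta)nL.\tag{10}$$

Let $\Gamma$ be as in (i), and assume $L\ge2/\eta$. Splitting the budget between the two groups of coordinates gives
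$$\|A^\top x\|_{(\Gamma)}=\max_{0\le t\le n}\Big(\|Sx\|_{(t)}+\|B^\top x\|_{(\Gamma-t)}\Big).$$
For each $t$, the number $j=\Gamma-t-(k-1)nL$ lies in the range of (10), and
$$\|B^\top x\|_{(\Gamma-t)}-\|B^\top w^k\|_{(\Gamma-t)}=\delta G_j(x).$$
Therefore
$$\|A^\top x\|_{(\Gamma)}-\|A^\top w^k\|_{(\Gamma)}\ \ge\ \frac{\eta L^{1/4}}{4n}\|x-w^k\|_1-\|S(x-w^k)\|_1 .$$
The matrices $S$ are bounded. For large $L$, the right-hand side thus exceeds $m^\top(x-w^k)$ for all $k$ and all $x\neq w^k$. This proves (i). □

### A.10 Proof of Theorem 4.2

Suppose the rule selects the maximizers of $m^\top x-\kappa\sigma(x)$. A dominated stock is not held, by Lemma 2.1(c). Deleting it does not change this objective on the remaining portfolios, so the rule is immune.

Conversely, assume immunity, and let $h_Q(x)=\max_{r\in U(Q)}r^\top x$. This function is convex and positively homogeneous. By (5),
$$|h_Q(x)-h_Q(x')|\le C_N\,\sigma(x-x').\tag{11}$$

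*Step 1: consistency under deletion.* Let $Q'$, of order at least 2, be obtained from $Q$ by deleting one stock. Whatever the nominal returns $m'$ of the other stocks, this stock can be made dominated. By immunity and Lemma 2.1, the functions $m'^\top x-h_Q(x)$ and $m'^\top x-h_{Q'}(x)$ have the same maximizers on the corresponding face of the simplex.

These sets of maximizers are the subdifferentials of the two optimal values, viewed as convex functions of $m'$. Finite convex functions with equal subdifferentials differ by a constant (Rockafellar 1970, Theorems 23.5 and 24.9). Taking conjugates, $h_Q-h_{Q'}$ is constant on the face. By iteration, this holds for every principal submatrix $Q'$ of order at least 2.

*Step 2: single stocks.* For $t>0$, define
$$\varphi(t)=h_{\operatorname{diag}(t^2,1)}(e_1)-h_{\operatorname{diag}(t^2,1)}(e_2).$$
Append to $Q$ an uncorrelated stock of variance one. Apply Step 1 to $Q$, and to each pair formed by an original stock and the new one. This gives
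$$h_Q(e_i)-h_Q(e_j)=\varphi(\sqrt{Q_{ii}})-\varphi(\sqrt{Q_{jj}}).\tag{12}$$

*Step 3: portfolios.* Let $x$ be a portfolio. Let $Z$ be a random vector with covariance $Q$, and let $Z'$ be independent of $Z$ with variance one. Append the coordinate
$$\sqrt{1-\varepsilon^2}\,x^\top Z+\varepsilon\,\sigma(x)Z'.$$
The new covariance matrix $Q_\varepsilon$ is positive definite, and the new stock has variance $\sigma(x)^2$. By (11), $h_{Q_\varepsilon}(e_{N+1})-h_{Q_\varepsilon}(x,0)\to0$ as $\varepsilon\to0$. Step 1 and (12) then yield
$$h_Q(x)-h_Q(e_1)=\varphi(\sigma(x))-\varphi(\sqrt{Q_{11}}).\tag{13}$$

*Step 4: $\varphi$ is affine.* Take three stocks with standard deviations $t_1,t_2,t_3$ and pairwise correlations $1-\varepsilon$. By (11), the numbers $h_Q(e_i)/t_i$ are bounded by $C_3$ and differ by at most $C_3\sqrt{2\varepsilon}$. Along a sequence $\varepsilon\to0$ they have a common limit $\kappa$. By (12), $\varphi(t_i)-\varphi(t_j)=\kappa(t_i-t_j)$. Any three points on the graph of $\varphi$ are thus collinear, so $\varphi$ is affine with a single slope $\kappa$.

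By (13), $h_Q-\kappa\sigma$ is constant on the simplex, for every $Q$. Convexity of $h_Q$ gives $\kappa\ge0$, and Lemma 2.1(b) completes the proof. □

### A.11 Proof of Corollary 4.3

The matrix $Q^{-1/2}A(Q)$ is orthogonal, so (5) holds with $C_N=\sqrt N$. If the rule were immune, the preceding proof would make $h_Q-\kappa\sigma$ constant on $\Delta_2$ for every $Q$ of order 2. There $h_Q$ is piecewise linear and $\sigma$ is strictly convex, so $\kappa=0$. But
$$\min\{1,\Gamma_2/\sqrt2\}\,\sigma(x)\le h_Q(x)\le\sqrt2\,\sigma(x),$$
so $h_Q$ is not constant on $\Delta_2$ when $Q_{11}/Q_{22}$ is large. □
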